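\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Priority Rules and Simultaneous Moves in Stochastic Games\\ with Fixed Costs and Commuting Impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Models of two-player impulse control usually settle simultaneous actions by giving one player priority. We bound the effect of this convention in discounted zero-sum games whose uncontrolled state is a regime-switching diffusion discretised with time step $h$. We assume that the players' impulses commute, that merging two impulses of one player saves a fixed cost $\kappa$, and that costs do not depend on the continuous part of the state. No relation between the two players' costs is required, and they may be equal. Priority to either player, simultaneous execution and any history-dependent choice among these then give the same value, up to an error that vanishes with $h$. This holds although the value itself need not converge. One pair of stationary strategies is nearly optimal under all these rules. Without a continuous component the error is $O(h/\kappa)$, which is sharp. With one, and when the discount rate dominates the Lipschitz constants of the dynamics, the error is $O(h)$ if impulses leave the volatility unchanged and $O(h^{1/4})$ otherwise. In the last case the two priority values differ by $O(h^{1/2})$, which is also sharp. The conclusion fails if merging is replaced by a positive lower bound on costs. Lastly, we extend the results to learned value functions on finite state spaces and to intervention budgets.
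\end{abstract}

\section{Introduction}

When every action carries a fixed cost, competing agents must decide when to act, and they may choose the same moment. A model has to say what happens then. The usual answer in impulse control is to execute the action of one designated player and discard the other \cite{cosso,aid,mguni}. This is convenient. The game becomes turn-based, pure strategies suffice, and a Bellman update needs only a maximum and a minimum. However, rival firms or traders are rarely subject to such an order of precedence.

Mguni \cite{mguni} bases a theory of learning in discrete-time impulse games on this convention. A footnote to the Bellman operator of that paper acknowledges the asymmetry and suggests that it matters little, because the players may seldom want to act together. The relevance of the theory to games in which both actions take effect depends on this suggestion, which is not proved there.

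\medskip
\noindent\textbf{Example: Advertising Duopoly.}
Let $x$ measure the lead of Firm 1 over Firm 2 in a market. Between campaigns $x$ drifts and receives additive noise. Firm 1 can raise $x$ by any amount $a$, and Firm 2 can lower it by any amount $b$, at costs $\kappa+k a$ and $\kappa+k b$. This is an additive version of the example in \cite{mguni}. As there, each firm's spending counts in favour of its rival.

Two difficulties are already visible. First, because the costs are equal, the firms may undo each other's campaigns indefinitely, with the payments cancelling. With periods of length $h$ there are then about $1/h$ interventions per unit of time, so an advantage of order $h$ in each could add up to a constant. Second, if both campaigns can take effect, a firm that foresees its rival's move can cancel it within the same period. It has a reason to act together with its rival even at states where it would never act alone.

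\medskip
We show that neither effect survives as $h\to0$, for two separate reasons. If both players really want to act, then once both impulses have been carried out, neither wants to act again until the state has moved appreciably. Such ties therefore cannot add up. If a player acts only in anticipation of the opponent, the action wastes a fixed amount whenever the opponent fails to move. A very small probability of hesitating therefore deters it.

Our results hold for the dynamics and costs specified in Assumptions A.1--A.3 below.

\noindent\textbf{i)} All rules for resolving ties, including simultaneous execution, give the same value up to an explicit power of $h$. The constants do not depend on the dimension, the number of regimes or the action sets (Theorem \ref{thm:main}).

\noindent\textbf{ii)} One pair of stationary strategies is an approximate saddle point under every rule (Theorem \ref{thm:strategies}). It is obtained from the two turn-based games, without solving any matrix game.

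\noindent\textbf{iii)} The rate $h/\kappa$ for countable state spaces is optimal, and so are the rates $h$ and $h^{1/2}$ for the gap between the two priority values. The randomisation in ii) cannot be removed (Theorem \ref{thm:sharp}).

\noindent\textbf{iv)} Each of our three structural hypotheses is needed. In particular, the suggestion in \cite{mguni} is false for costs that are only bounded below, even when impulses commute (Proposition \ref{prop:needed}).

\noindent\textbf{v)} The conclusions extend to value functions learned by Q-learning in finite games (Corollary \ref{cor:learning}), and hold uniformly over intervention budgets (Corollary \ref{cor:budget}).

\section{Formulation}

\textbf{Dynamics.} Fix a time step $h\in(0,1)$ and the discount factor $\gamma=1-h$. Time is thus measured in units in which the discount rate is one. A state is a pair $s=(x,j)$ in $\cS=\R^d\times\cJ$, where $\cJ$ is a countable set of \emph{regimes}. We allow $d=0$, in which case $\cS=\cJ$. The uncontrolled kernel $P$ takes $z=(x,j)$ to $(X_z,j')$, where
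\[
X_z=x+h\mu(z)+\sqrt h\,\Sigma(z)\xi,\qquad j'\sim p(j,\cdot).
\]
The random vector $\xi$ has mean zero and identity covariance, and is independent of $j'$. The reward rate is $R:\cS\to[-1,1]$.

\medskip
\noindent\textbf{Impulses.} In each regime, each player has a possibly empty set of admissible impulses. An impulse changes the regime and translates $x$. We write $as$ for the result of applying Player 1's impulse $a$ to $s$, and $c_1(s,a)\in[0,\infty)$ for its cost. For Player 2 we write $bs$ and $c_2(s,b)$. \emph{Admissibility, the cost, the translation vector and the new regime depend only on the impulse and the current regime.} All these data are Borel. A player may also \emph{pass}, which is free and leaves the state unchanged.

At time $t$ the players observe the history and the state $s_t$. Simultaneously, each proposes an impulse or passes. A lone proposal is executed. If both players propose, a \emph{tie rule} $\pi$ executes $a$ only, $b$ only, or both. It may randomise, and may depend on the history and on the proposals. Only executed impulses are paid for. Let $z_t$ be the resulting state, and let $C^1_t,C^2_t$ be the costs paid. Then $s_{t+1}\sim P(z_t,\cdot)$. Player 1 maximises, and Player 2 minimises,
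\[
v^{\sigma^1,\sigma^2,\pi}(s)=\E\Big[\sum_{t\ge0}\gamma^t\big(hR(z_t)-C^1_t+C^2_t\big)\,\Big|\,s_0=s\Big].
\]
Strategies $\sigma^1,\sigma^2$ may be randomised and history-dependent. Each must use impulses of bounded cost, so that the sum is defined.

\begin{definition}
Put
\[
\overline V(s)=\inf_{\sigma^2}\sup_{\sigma^1,\pi}v^{\sigma^1,\sigma^2,\pi}(s),\qquad
\underline V(s)=\sup_{\sigma^1}\inf_{\sigma^2,\pi}v^{\sigma^1,\sigma^2,\pi}(s).
\]
\end{definition}
These are the players' guarantees when the opponent also chooses the tie rule. The upper and lower values under any fixed rule lie between them.

\medskip
\noindent\textbf{Priority games.} Let $Qf=hR+\gamma Pf$, and define the intervention operators
\[
\cM_1q(s)=\sup_a\,[q(as)-c_1(s,a)],\qquad \cM_2q(s)=\inf_b\,[q(bs)+c_2(s,b)].
\]
The extrema run over admissible impulses, with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Set
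\[
\cK_1q=\max\{\cM_1q,\min\{\cM_2q,q\}\},\qquad
\cK_2q=\min\{\cM_2q,\max\{\cM_1q,q\}\}.
\]
The operator $\cK_iQ$ is a $\gamma$-contraction in the supremum norm $\|\cdot\|$. Its fixed point $v_i$ is the value of the game in which Player $i$ has priority. Indeed, $\cK_iq$ is the value in pure strategies of the one-period game with continuation payoff $q$. For our dynamics, $\cK_2Q$ is the Bellman operator of \cite{mguni}. Since $\cK_2\le\cK_1$,
\[
-1\le\underline V\le v_2\le v_1\le\overline V\le1,
\]
where the outer bounds come from always passing.

\section{Equivalence of Tie Rules and a Common Saddle Point}

This section states the main results. The proofs are in the Appendix.

\medskip
\noindent\textbf{Notation \& Assumptions.} We use Euclidean and Frobenius norms. There are constants $K\ge2$, $\ell\ge0$, $\Lambda\ge0$ and $\kappa\in(0,1]$ for which the following hold.

\smallskip
\noindent\textbf{A.1 (Slow uncontrolled motion).} We have $p(j,j)\ge1-\Lambda h$ and $|\mu|,|\Sigma|\le K$. As functions of $x$, the reward $R$ is $K$-Lipschitz and $\mu,\Sigma$ are $\ell$-Lipschitz.

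\smallskip
\noindent\textbf{A.2 (Merging saves a fixed cost).} Suppose $a$ is admissible at $s$ and $a'$ is admissible at $as$. Then there is $a''$, either an admissible impulse at $s$ or a pass, with
\[
a''s=a'(as),\qquad c_1(s,a'')\le c_1(s,a)+c_1(as,a')-\kappa .
\]
The same holds for Player 2.

\smallskip
\noindent\textbf{A.3 (Commuting impulses).} Suppose $a$ and $b$ are both admissible at $s$. Then $a$ is admissible at $bs$, $b$ is admissible at $as$, and
\[
a(bs)=b(as)=:abs,\qquad c_1(bs,a)=c_1(s,a),\qquad c_2(as,b)=c_2(s,b).
\]
Executing both impulses leads to $abs$.

\smallskip
Nothing relates the size of $c_1$ to that of $c_2$, and $\Sigma$ may be degenerate. We put
\[
\alpha=\min\{1,\ 1/(2\ell+2\ell^2)\},
\]
with $\alpha=1$ if $\ell=0$. Thus $\alpha=1$ when the discount rate dominates the Lipschitz constants of the dynamics. Below, $C$ and $h_0$ are positive constants that depend only on $K,\ell,\Lambda,\kappa$.

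\begin{theorem}\label{thm:main}
Assume A.1--A.3.
\begin{itemize}
\item[(a)] For $h\le h_0$,
\[
\|v_1-v_2\|\le Ch^{\alpha/2}\qquad\text{and}\qquad\|\overline V-\underline V\|\le Ch^{\alpha^2/4}.
\]
\item[(b)] Suppose also that $\alpha=1$, and that $\Sigma(es)=\Sigma(s)$ for every impulse $e$ admissible at $s$. Then $\|\overline V-\underline V\|\le Ch$ for $h\le h_0$.
\item[(c)] If $d=0$, then for every $h$,
\[
\|\overline V-\underline V\|\le 960\,(1+\Lambda)^2\,h/\kappa .
\]
\end{itemize}
\end{theorem}

Part (b) covers the advertising example when $\alpha=1$. Part (c) can be read without reference to a time step. If the uncontrolled state moves with probability at most $\bar p$ per period, then the tie rule changes the value by at most $960(1-\gamma+\bar p)^2/(\kappa(1-\gamma))$.

The strategies behind the theorem are simple.

\begin{definition}\label{def:hesitant}
Let $q:\cS\to\R$, $\eps\in[0,1)$ and $\eta\ge0$. A \emph{$(q,\eps,\eta)$-hesitant strategy} of Player 2 passes wherever $\cM_2q\ge q$. At any other state $s$ it selects an impulse $b$, as a Borel function of $s$, with
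\[
q(bs)+c_2(s,b)\le\min\{\cM_2q(s)+\eta,\ q(s)\}.
\]
It proposes $b$ with probability $1-\eps$ and passes with probability $\eps$. Hesitant strategies of Player 1 are defined symmetrically.
\end{definition}

\begin{theorem}\label{thm:strategies}
In each case of Theorem \ref{thm:main}, let $\cE$ be the stated bound on $\|\overline V-\underline V\|$. There are stationary strategies $\hat\sigma^1,\hat\sigma^2$ such that
\[
v^{\sigma^1,\hat\sigma^2,\pi}(s)-v^{\hat\sigma^1,\sigma^2,\pi'}(s)\le\cE
\]
for all states $s$, all strategies $\sigma^1,\sigma^2$ and all tie rules $\pi,\pi'$.

In case (b), and in case (c) when $480(1+\Lambda)^2h<\kappa$, one can take $\hat\sigma^2$ to be $(Qv_1,\eps,h^2)$-hesitant and $\hat\sigma^1$ to be $(Qv_2,\eps,h^2)$-hesitant. Here $\eps=O(h)$ in case (b), and $\eps=24(1+\Lambda)h/\kappa$ in case (c). In case (a) the strategies are hesitant for regularisations of $v_1$ and $v_2$, with $\eps=O(h^{\alpha/2})$.
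\end{theorem}

Each player thus plans as if the opponent had priority, and then hesitates occasionally. The next result shows how far these statements can be improved.

\begin{theorem}\label{thm:sharp}
There are games satisfying A.1--A.3, with $\alpha=1$, $\Lambda=0$ and equal costs for the two players, that have the following properties.
\begin{itemize}
\item[(i)] For $0<h\le\kappa\le1/2$, a three-state game has $v_1=v_2$, but at one state the value under simultaneous execution exceeds them by at least $h/(15\kappa)$. At that state $v_2\le1/4$, yet every pure strategy of Player 2 concedes a payoff of $1$ under simultaneous execution.
\item[(ii)] A game with $\Sigma=0$ has $\|v_1-v_2\|\ge h/2$. A game in which an impulse changes $\Sigma$ has $\|v_1-v_2\|\ge\frac12(1-h)(1-e^{-\sqrt h})$.
\item[(iii)] In a game with $d=0$ whose data do not depend on $h$, the values $v_1$ and $v_2$ have no limit as $h\to0$.
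\end{itemize}
\end{theorem}

By (i) and Theorem \ref{thm:main}(c), with $d=0$ and $\Lambda$ fixed, the tie rule is negligible in all games exactly when $\kappa/h\to\infty$. In words, the fixed cost must be large compared with one period's reward. By (iii), Theorem \ref{thm:main} cannot be proved by identifying a common continuous-time limit. In case (a) with $\alpha=1$, the best exponent for $\|\overline V-\underline V\|$ lies between $1/4$ and $1/2$. We do not determine it.

\begin{proposition}\label{prop:needed}
Consider the three hypotheses A.2, A.3 and $p(j,j)\ge1-\Lambda h$ with $\Lambda$ fixed. For each of them there is a finite game, with every impulse costing $1/4$, that satisfies the other two and has $\|v_1-v_2\|\ge1/2$ for all $h\le1/2$.
\end{proposition}

\section{Learning in Unknown Environments}

Suppose that $d=0$ and that the states and impulses are finite in number. The impulses and their costs are known, as is a bound $\Lambda$, but $P$ and $R$ are not. For $i=1,2$, keep a table $\hat q_i$ with one entry per state. On observing an uncontrolled transition from $z$ to $s'$, update
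\[
\hat q_i(z)\leftarrow \hat q_i(z)+\beta\,\big[hR(z)+\gamma\,(\cK_i\hat q_i)(s')-\hat q_i(z)\big].
\]
The target is an unbiased sample of $Q\cK_i\hat q_i(z)$. The map $Q\cK_i$ is a supremum-norm contraction with fixed point $Qv_i$. Suppose the step sizes $\beta\in[0,1]$ used at each state have infinite sum and finite sum of squares. Then $\hat q_i\to Qv_i$ almost surely, by the convergence theorem for asynchronous stochastic approximation of contractions \cite{tsitsiklis}.

The learned tables give good strategies for the simultaneous-move game, although the updates never involve a pair of actions.

\begin{corollary}\label{cor:learning}
In this setting assume A.1--A.3 and $640(1+\Lambda)^2h<\kappa$. Suppose $\|\hat q_1-Qv_1\|\le\zeta\le h$, and put $\eps=32(1+\Lambda)h/\kappa$. Then a $(\hat q_1,\eps,0)$-hesitant strategy of Player 2 holds the payoff to at most
\[
v_1(s)+528(1+\Lambda)^2h/\kappa+3\zeta/h
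\]
against every strategy and tie rule. The symmetric statement holds for Player 1 and $\hat q_2$.
\end{corollary}

\section{Intervention Budget Constraints}

Now let Player $i$ execute at most $n_i$ impulses, as in \cite[Section 5]{mguni}. The remaining budgets become part of the regime. An impulse is admissible only if its owner has budget left, and a discarded proposal uses none.

\begin{corollary}\label{cor:budget}
Suppose the game without budgets satisfies A.1--A.3. Then Theorems \ref{thm:main} and \ref{thm:strategies} hold for the budgeted game, with the same constants for all $n_1,n_2$.
\end{corollary}

In particular the budgets may grow at any rate as $h\to0$, and they may be equal.

\section{Discussion on Subcases}

\subsubsection*{Additive impulse games}
Take a single regime. Let each player add to $x$ a vector from a set that is closed under addition, such as a convex cone or the positive multiples of a trading lot. Let the costs be $\kappa_i+f_i(a)$, with $\kappa_i\ge\kappa$ and $f_i$ nonnegative and subadditive. Then A.2 and A.3 hold. The two players' sets and costs can be chosen independently.

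\subsubsection*{Switching games}
Let the regime be a pair of modes, one controlled by each player. Suppose each player's switching costs depend only on that player's modes, and satisfy the triangle inequality with margin $\kappa$. Then A.2 and A.3 hold. Loops of switches with zero net cost are allowed. Theorem \ref{thm:main}(a) permits the volatility to depend on the modes.

\subsubsection*{Stopping games}
If the first impulse ends the game, the second cannot be carried out and A.3 fails. There may then be a real advantage in moving first, as in the proof of Proposition \ref{prop:needed}. Such games need a different analysis \cite{rsv}.

\section{Related Work}

The closest results concern switching games in continuous time, which go back to Yong \cite{yong} and Tang and Hou \cite{tanghou}. Djehiche, Hamad\`ene and Morlais \cite{dhm} solve a min--max and a max--min system of variational inequalities. These are the counterparts of our two priority equations. Together with Zhao \cite{dhmz}, they prove that the two solutions coincide when one player's costs are smooth and satisfy a strict triangle inequality. They also single out the ordering of the two obstacles as the key property, and a version of it is the first step of our Lemma \ref{lem:residual}. These two papers, like \cite{hamadenemu}, exclude loops of zero net cost, and hence two players with identical costs. We need no such condition, and we also treat translations, simultaneous execution and rates. On the other hand, their costs may depend on the diffusion and ours may not.

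For impulse games, Cosso \cite{cosso} obtains a value under a priority rule and a condition linking the two players' costs. Azimzadeh \cite{azimzadeh} removes the restriction on costs in a game of impulse against continuous control, by requiring precommitment. Priority is also the convention in the nonzero-sum model of \cite{aid}. These papers work with one convention. Our question is how the conventions compare.

For differential games without action costs, the comparison of orders of play goes back to Fleming \cite{fleming}; see Sorin \cite{sorin} for a recent account. There the upper, lower and mixed limits agree under Isaacs' condition and can differ otherwise. Lipman and Wang \cite{lipmanwang} show that small switching costs can have large effects in frequently repeated games. Caruana and Einav \cite{caruana} find outcomes that do not depend on the order of moves, in a model with switching costs that increase towards a deadline.

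Three of our tools have classical ancestors. Randomising the moment of action to avoid a tie is used in noisy duels \cite{fox}. Lemma \ref{lem:residual} is a discrete estimate in the spirit of Lewy and Stampacchia \cite{lewy}. Lemma \ref{lem:regularise} uses inf-convolution \cite{cil}, which amounts to following a nearby guide state as in \cite{krasovskii}.

\section{Conclusion}

For slowly moving states and commuting impulses, a fixed cost makes the turn-based model of \cite{mguni} an accurate model of simultaneous play. The property that matters is the saving obtained by merging impulses. A positive lower bound on costs is not enough. Optimal play in the turn-based model must also be slightly randomised before it is safe to use. Two questions remain open: the exact rate when impulses change the volatility, and the case of costs that depend on the continuous state.

\section{Appendix}

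Exchanging the players and replacing $R$ by $-R$ preserves A.1--A.3 and turns $(v_1,v_2)$ into $(-v_2,-v_1)$. This is what we mean by \emph{symmetry}. The constant $C$ may change from line to line.

\subsection*{Preliminaries}

Put $L=8K$ and $\chi=2\ell+2\ell^2$, so that $\alpha\chi\le1$. Let $\cH$ be the set of bounded functions $f$ on $\cS$ with $|f(x,j)-f(y,j)|\le L|x-y|^\alpha$ for all $x,y,j$. By A.1 and $|R|\le 1$, we have $|R(x,j)-R(y,j)|\le K|x-y|^\alpha$. Using the same $\xi$ at both states, A.1 also gives
\begin{align}
\E|X_{(x,j)}-X_{(y,j)}|^2&\le(1+\chi h)|x-y|^2,\label{eq:couple}\\
\E|X_{(x,j)}-y|^2&\le(1+h/2)|x-y|^2+4K^2h.\label{eq:onestep}
\end{align}

Let $r=(\kappa/(16L))^{1/\alpha}$. We write $s\approx s'$ if $s$ and $s'$ have the same regime and their continuous parts are at distance at most $r$. Such states have the same admissible impulses and costs, and $es\approx es'$ for each such impulse $e$. Moreover, $|f(s)-f(s')|\le\kappa/16$ for $f\in\cH$. For the uncontrolled chain started at $z$, let $\tau$ be the first time $t\ge1$ with $s_t\not\approx z$.

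\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] The operators $Q,\cK_1,\cK_2$ map $\cH$ into itself. Also $v_1,v_2\in\cH$ and $\|v_i\|\le1$.
\item[(ii)] If $f\in\cH$ and $\|f\|\le2$, then $\|Qf-f\|\le Ch^{\alpha/2}$.
\item[(iii)] There is $\theta\in(0,1]$, depending only on $K,\ell,\Lambda,\kappa$, such that for $h\le h_0$ and all $z$,
\begin{equation}\label{eq:exit}
\PP_z(\tau=1)\le\tfrac12,\qquad \E_z\gamma^\tau\le1-\theta .
\end{equation}
If $d=0$ and $\Lambda h\le1/2$, then \eqref{eq:exit} holds with $\theta=1/(1+\Lambda)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Use the same $\xi$ and the same regime change at $(x,j)$ and $(y,j)$. By Jensen's inequality and \eqref{eq:couple}, the H\"older constant of $Qf$ is at most
\[
hK+\gamma L(1+\chi h)^{\alpha/2}\le hK+L(1-h/2)\le L.
\]
Impulses act by translations, with costs independent of $x$, so $\cK_i$ preserves this constant. Costs are nonnegative, so $\cK_iQ$ also preserves the bound $\|f\|\le1$. The contraction $\cK_iQ$ therefore has its fixed point in the closed set $\{f\in\cH:\|f\|\le1\}$.

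(ii) By \eqref{eq:onestep} with $y=x$, we have $|Qf-f|\le3h+4\Lambda h+L(4K^2h)^{\alpha/2}$.

(iii) Let $t_0=\min\{1/(4+4\Lambda),\,r/(2K),\,r^2/(16K^2)\}$. For $h\le t_0/2$ put $n=\lfloor t_0/h\rfloor\ge t_0/(2h)$. During the first $n$ steps, the regime changes with probability at most $1/4$, and the drift contributes at most $r/2$. By Doob's inequality, the martingale part reaches norm $r/2$ with probability at most $4K^2nh/r^2\le1/4$. Hence $\PP_z(\tau\le n)\le1/2$ and $\E_z\gamma^\tau\le\frac12+\frac12e^{-t_0/2}$.

If $d=0$, then $\tau$ is geometric with a parameter $\bar p\le\Lambda h$. Thus $\E_z\gamma^\tau=\gamma\bar p/(h+\gamma\bar p)\le\Lambda/(1+\Lambda)$.
\end{proof}

Given a function $q$, the \emph{slack} of an impulse is what its owner loses by executing it alone:
\[
\delta_1(s,a)=q(s)-q(as)+c_1(s,a),\qquad \delta_2(s,b)=q(bs)+c_2(s,b)-q(s).
\]
A pass has slack zero. Let $\delta_i^*(s)$ be the infimum of Player $i$'s slacks over admissible impulses. Then
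\begin{equation}\label{eq:K}
\cK_1q-q=\max\{-\delta_1^*,\min\{\delta_2^*,0\}\},\qquad
\cK_2q-q=\min\{\delta_2^*,\max\{-\delta_1^*,0\}\}.
\end{equation}
If $q\in\cH$, each slack changes by at most $\kappa/8$ between states $s\approx s'$. Slacks are also equicontinuous in $x$. So for $\eta>0$, an impulse that satisfies the inequality of Definition \ref{def:hesitant} strictly at one state satisfies it on a neighbourhood. A countable subcover then gives a Borel selection, and hesitant strategies exist. They use costs of at most $2\|q\|$.

We call $q$ \emph{$\omega$-balanced} if all slacks of both players are at least $-\omega$. The next lemma is the only place where A.2 is used.

\begin{lemma}\label{lem:algebra}
Let $\omega\ge0$.
\begin{itemize}
\item[(i)] If $a$ and $b$ are admissible at $s$, then
\[
\delta_1(bs,a)+\delta_2(as,b)=\delta_1(s,a)+\delta_2(s,b).
\]
\item[(ii)] If all slacks of Player $i$ are at least $-\omega$, then each impulse $e$ of that player satisfies $\delta_i^*(es)\ge\kappa-\omega-\delta_i(s,e)$.
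\item[(iii)] Let $q$ be $\omega$-balanced with $\omega\le\kappa/32$. If $\delta_1(s,a)+\delta_2(s,b)\le\kappa/4$, then $\delta_1^*(as)$, $\delta_1^*(abs)$ and $\delta_2^*(abs)$ are all at least $\kappa/2$.
\end{itemize}
\end{lemma}

\begin{proof}
By A.3, both sides of (i) equal $q(bs)-q(as)+c_1(s,a)+c_2(s,b)$.

For (ii), take $i=1$, the other case being symmetric. By A.2, for any $a'$ admissible at $as$,
\begin{equation}\label{eq:merge}
\delta_1(s,a)+\delta_1(as,a')\ge\kappa+\delta_1(s,a'')\ge\kappa-\omega .
\end{equation}

For (iii), part (i) and balance show that $\delta_1(s,a)$, $\delta_1(bs,a)$ and $\delta_2(as,b)$ are at most $\kappa/4+\omega$. Now apply (ii) to each of them.
\end{proof}

\begin{lemma}\label{lem:balanced}
Let $v\in\{v_1,v_2\}$ and $q=Qv$. If $\|v-q\|\le\omega_0<\kappa/3$, then $q$ is $3\omega_0$-balanced.
\end{lemma}

\begin{proof}
By symmetry, take $v=v_2=\cK_2q$. By \eqref{eq:K}, $\delta_2^*\ge-\omega_0$ everywhere, and $\delta_1^*\ge-\omega_0$ wherever $\delta_2^*>\omega_0$.

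Suppose that $\delta_2^*(s)\le\omega_0$, and let $a$ be admissible at $s$. For small $\eta>0$ choose $b$ with $\delta_2(s,b)\le\omega_0+\eta$. Lemma \ref{lem:algebra}(ii) gives $\delta_2^*(bs)\ge\kappa-2\omega_0-\eta>\omega_0$. Hence $\delta_1(bs,a)\ge-\omega_0$. By Lemma \ref{lem:algebra}(i),
\[
\delta_1(s,a)=\delta_1(bs,a)+\delta_2(as,b)-\delta_2(s,b)\ge-3\omega_0-\eta .
\]
Let $\eta\to0$.
\end{proof}

\subsection*{Comparing the two priority games}

\begin{proposition}\label{prop:priority}
Assume \eqref{eq:exit} and $0<\omega<\theta\kappa/80$. Suppose that $q=Qv_2$ is $\omega$-balanced and that $\|v_2-q\|\le\omega$. Suppose also that, for every $z$ and every $b$ admissible at $z$,
\begin{equation}\label{eq:drift}
\E_z\big[\delta_2(s_1,b)-\delta_2(z,b)\,;\ s_1\approx z\big]\le\omega .
\end{equation}
Then $\|v_1-v_2\|\le10\omega/\theta$.
\end{proposition}

\begin{proof}
Put $\Delta=v_1-v_2\ge0$, $m=\|\Delta\|$ and $\Delta'=\gamma P\Delta\le\gamma m$. All slacks refer to $q$. Since $Qv_1=q+\Delta'$,
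\begin{equation}\label{eq:star}
v_1(s)-q(s)=\max\Big\{\sup_a[\Delta'(as)-\delta_1(s,a)],\ \min\big\{\inf_b[\Delta'(bs)+\delta_2(s,b)],\,\Delta'(s)\big\}\Big\}.
\end{equation}
Set $G=\theta\min\{m,\kappa/8\}$.

\emph{Step 1: if $\delta_1^*(z),\delta_2^*(z)\ge\kappa/4$, then $\Delta'(z)\le m-G$.}
Let $m_0=(m-\kappa/8)^+$ and $g=(\Delta-m_0)^+$, so that $g\le\min\{m,\kappa/8\}=m-m_0$. At any $s\approx z$, both $\delta_i^*(s)$ are at least $\kappa/8$. Thus $v_2(s)=q(s)$, and \eqref{eq:star} gives $\Delta(s)\le\max\{m_0,\Delta'(s)\}$. It follows that $g(s)\le\gamma Pg(s)$. Optional stopping and \eqref{eq:exit} give
\[
\gamma Pg(z)\le\E_z[\gamma^\tau g(s_\tau)]\le(1-\theta)(m-m_0).
\]
Therefore $\Delta'(z)\le m_0+\gamma Pg(z)\le m-G$.

\emph{Step 2: if $\delta_1(s,a)+\delta_2(s,b)\le0$, then $\Delta'(as)\le m-G/2+3\omega$.}
Put $y=as$. Lemma \ref{lem:algebra}(i) gives $\delta_2(y,b)\le\omega$. Let $s'\approx y$. By Lemma \ref{lem:algebra}(iii), $\delta_1^*(s')\ge3\kappa/8$. Also $bs'\approx abs$, so Step 1 applies to $bs'$. By \eqref{eq:star},
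\[
v_1(s')-q(s')\le\max\{m-3\kappa/8,\ m-G+\delta_2(s',b)\}.
\]
The second term is the larger one, because $G\le\kappa/8$ and $\delta_2(s',b)\ge-\omega$. Hence
\[
\Delta(s')\le m-G+\omega+\delta_2(s',b).
\]
We use this bound on the event $s_1\approx y$, which has probability at least $1/2$, and we use $\Delta\le m$ elsewhere. By \eqref{eq:drift}, $\E_y[\delta_2(s_1,b);\,s_1\approx y]\le2\omega$. So $P\Delta(y)\le m-G/2+3\omega$, which proves the claim.

\emph{Step 3.} Fix $s$ and write $D=v_2(s)-q(s)$. By \eqref{eq:K}, $D\ge\min\{\delta_2^*(s),0\}$. So the minimum in \eqref{eq:star} is at most $D+\gamma m$. The same bound holds for the term of any $a$ with $-\delta_1(s,a)\le D$.

If $-\delta_1(s,a)>D$, then \eqref{eq:K} forces $D=\delta_2^*(s)$. So some $b$ satisfies the hypothesis of Step 2. Since $-\delta_1(s,a)\le\omega\le D+2\omega$, the term of $a$ is at most $D+m-G/2+5\omega$. Taking the supremum over $s$, we obtain
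\[
m\le\max\{\gamma m,\ m-G/2+5\omega\}.
\]
Either $m=0$ or $G\le10\omega$. Since $10\omega<\theta\kappa/8$, the latter means $m\le10\omega/\theta$.
\end{proof}

\subsection*{Hesitant strategies under an arbitrary tie rule}

\begin{proposition}\label{prop:hesitant}
Assume \eqref{eq:exit} and $0<\omega<\theta\kappa/80$, and put $\eps=4\omega/\kappa$. Let $q\in\cH$ be $\omega$-balanced. Let $w$ be a bounded Borel function with $Qw\le q$ and
\begin{equation}\label{eq:super}
w-q\ge\max\{-\delta_1^*,\ (1-\eps)\min\{\delta_2^*,0\}\}.
\end{equation}
Then a $(q,\eps,\eta)$-hesitant strategy of Player 2 holds the payoff from any state $s$ to at most $w(s)+2\omega/\theta+\eta/h$, against every strategy and tie rule.
\end{proposition}

\begin{proof}
Let $Z=\{\delta_1^*\ge\kappa/8,\ \delta_2^*\ge\kappa/8\}$. Let $T$ be the first time $t\ge0$ at which the uncontrolled chain is outside $Z$. Put $\psi(s)=\E_s\gamma^T$ and $\psi'=\gamma P\psi$. Both functions take values in $[0,1]$. We have $\psi=\psi'$ on $Z$, and $\psi=1$ outside $Z$. By \eqref{eq:exit},
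\begin{equation}\label{eq:lull}
\psi'(z)\le1-\theta\quad\text{whenever }\delta_1^*(z),\delta_2^*(z)\ge\kappa/4 .
\end{equation}

Set $B=2\omega/\theta\le\kappa/8$ and $\bar w=w+B\psi$. Then $Q\bar w\le q+B\psi'$. Consider one period starting at $s$, with resulting state $z$ and costs $C^1,C^2$. We claim that
\begin{equation}\label{eq:stage}
\E\big[C^2-C^1+q(z)+B\psi'(z)\big]\le\bar w(s)+\eta .
\end{equation}
Player 2's randomisation is independent of Player 1's proposal. By linearity, it is enough to prove the claim for a fixed proposal and a fixed decision of the tie rule. Write
\[
g=\E[C^2-C^1+q(z)]-q(s),\qquad D=w(s)-q(s).
\]

Suppose first that $s\in Z$. Then Player 2 passes and $D\ge0$. If Player 1 passes, then $g=0$ and $\psi'(z)=\psi(s)$. If Player 1 acts, then $g\le-\kappa/8\le-B$. In both cases \eqref{eq:stage} holds.

Now suppose that $s\notin Z$, so that $\psi(s)=1$. Since $\psi'\le1$, the inequality $g\le D+\eta$ is sufficient for \eqref{eq:stage}. If $\delta_2^*(s)\ge0$, then Player 2 passes and $g\le\max\{0,-\delta_1^*(s)\}\le D$.

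Otherwise let $b$ be the selected impulse and put $u_2=\delta_2(s,b)$. Then $u_2\le0$, and $(1-\eps)u_2\le D+\eta$ by \eqref{eq:super}. If Player 1 passes, then $g=(1-\eps)u_2$ and we are done. So let Player 1 propose $a$, and put $u_1=\delta_1(s,a)$. By \eqref{eq:super}, $-u_1\le D$. There are three possible decisions of the tie rule.

\emph{The rule executes $a$ only.} Then $g=-u_1\le D$.

\emph{The rule executes $b$ only.} Then $g=(1-\eps)u_2-\eps u_1$. This is at most $(1-\eps)u_2$ if $u_1\ge0$, and at most $-u_1$ otherwise.

\emph{The rule executes both.} Then
\[
g=(1-\eps)\big(u_2-\delta_1(bs,a)\big)-\eps u_1\le(1-\eps)u_2+(1-\eps)\omega-\eps u_1 .
\]
If $u_1\ge\kappa/4$, then $\eps u_1\ge\omega$, so $g\le D+\eta$. If $u_1<\kappa/4$, then $u_1\ge-\omega$ gives $g\le D+\eta+\omega$. In this case $u_1+u_2\le\kappa/4$. So Lemma \ref{lem:algebra}(iii) and \eqref{eq:lull} give $\psi'(abs)\le1-\theta$. As $z=abs$ with probability $1-\eps\ge1/2$,
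\[
B\,\E\psi'(z)\le B-(1-\eps)B\theta\le B-\omega .
\]
This completes the proof of \eqref{eq:stage}.

It follows that the process
\[
\sum_{t<n}\gamma^t\big(hR(z_t)-C^1_t+C^2_t-\eta\big)+\gamma^n\bar w(s_n)
\]
is a supermartingale. Let $n\to\infty$ and use $\bar w\le w+B$.
\end{proof}

We need two ways of constructing $w$. The first rests on an improvement of Lemma \ref{lem:basic}(ii) from $\sqrt h$ to $h$.

\begin{lemma}\label{lem:residual}
Under the hypotheses of Theorem \ref{thm:main}(b), $\|v_i-Qv_i\|\le Ch$ for $i=1,2$ and $h\le h_0$. Moreover, $q=Qv_2$ satisfies \eqref{eq:drift} with $\omega=Ch$.
\end{lemma}

\begin{proof}
By symmetry, take $v=v_2$ and $q=Qv$. By Lemmas \ref{lem:basic} and \ref{lem:balanced}, for small $h$ the function $q$ is $\omega_1$-balanced and $\|v-q\|\le\omega_1$, where $\omega_1=\kappa/32$.

Given $s=(x,j)$, let $s'=(X_s,j)$ be the result of one uncontrolled step with the regime frozen. Let $e$ be an admissible impulse at $s$ or a pass. Since $\Sigma(es)=\Sigma(s)$, the continuous part of $es'$ differs from $X_{es}$ by at most $2Kh$. Hence
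\begin{equation}\label{eq:commute}
|q(es)-\E v(es')|\le C_1h,\qquad\text{where } C_1=2+2\Lambda+2KL .
\end{equation}

\emph{Step 1.} We show that, whenever $a$ and $b$ are admissible at $s$,
\begin{equation}\label{eq:order}
v(as)-c_1(s,a)\le v(bs)+c_2(s,b).
\end{equation}
If $v(bs)\ge\cM_1q(bs)$, then $v(bs)\ge q(abs)-c_1(s,a)$. Also $v(as)\le\cM_2q(as)\le q(abs)+c_2(s,b)$. Together these give \eqref{eq:order}. Otherwise $v(bs)=\cM_2q(bs)$. By Lemma \ref{lem:algebra}(ii), the right side of \eqref{eq:order} is then
\[
q(s)+\delta_2(s,b)+\delta_2^*(bs)\ge q(s)+\kappa-\omega_1 .
\]
The left side is at most $q(s)+2\omega_1$, so \eqref{eq:order} again holds.

Apply \eqref{eq:order} at $s'$, take expectations and use \eqref{eq:commute}. This gives $\cM_1q\le\cM_2q+2C_1h$, and therefore
\begin{equation}\label{eq:sandwich}
\cM_1q-2C_1h\le v\le\cM_2q .
\end{equation}

\emph{Step 2.} Put $g=v-q$. Suppose $g(s)>0$. By \eqref{eq:K}, for any $\eta>0$ there is $a$ with $\delta_1(s,a)\le\min\{0,\eta-g(s)\}$. By \eqref{eq:commute} and \eqref{eq:sandwich},
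\[
q(s)\ge\E q(as')-c_1(s,a)-3C_1h,\qquad q(as)\le\E v(as')+C_1h .
\]
Hence
\[
g(s)-\eta\le-\delta_1(s,a)\le\E g(as')+4C_1h .
\]
Lemma \ref{lem:algebra}(ii) gives $\delta_1^*(as)\ge\kappa/2$. On the event $s'\approx s$, which has probability at least $1/2$, we thus have $\delta_1^*(as')>0$ and so $g(as')\le0$. It follows that $\|g^+\|\le\frac12\|g^+\|+4C_1h$, that is, $\|g^+\|\le8C_1h$.

If $g(s)<0$, choose $b$ with $\delta_2(s,b)\le\min\{0,g(s)+\eta\}$. In the same way, the upper bound in \eqref{eq:sandwich} gives $g(s)+\eta\ge\E g(bs')-2C_1h$. On the event $s'\approx s$ we have $g(bs')\ge0$. Hence $\|g^-\|\le4C_1h$.

\emph{Step 3.} By Step 2 and \eqref{eq:commute}, $|\E q(es')-q(es)|\le9C_1h$. So $\E\delta_2(s',b)-\delta_2(s,b)\le18C_1h$. Removing the event $|X_s-x|>r$ changes this expectation by at most
\[
2L\,\E\big[|X_s-x|\,;\ |X_s-x|>r\big]\le8LK^2h/r .
\]
Requiring also that the regime stay unchanged multiplies the expectation by $p(j,j)\in[0,1]$. This proves \eqref{eq:drift}.
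\end{proof}

When impulses change the volatility, we know only that $\|v_1-Qv_1\|\le Ch^{\alpha/2}$. Charging that amount for each hesitation is then too crude. The second construction instead compares the state with a nearby state that stands still while Player 2 hesitates.

\begin{lemma}\label{lem:regularise}
Let $\eps>0$ be small enough, in terms of $K,\ell,\Lambda$. Define
\[
\varphi(u)=L\big(|u|^2+8K^2\eps\big)^{\alpha/2},\qquad w(x,j)=\inf_{u\in\R^d}\big[v_1(x-u,j)+\varphi(u)\big].
\]
Then $w\in\cH$ and $-1\le w\le v_1+\varphi(0)$. If $v_1$ is $\omega'$-balanced, then so is $w$. Moreover, \eqref{eq:super} holds with $q=Qw$.
\end{lemma}

\begin{proof}
The function $w$ is an infimum of translates of $v_1$ plus constants, and impulses commute with translations. This gives every assertion except the last. The last one says that
\begin{equation}\label{eq:goal}
w\ge\max\big\{\cM_1Qw,\ \min\{Qw,\ (1-\eps)\cM_2Qw+\eps Qw\}\big\}.
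\end{equation}
Fix $s=(x,j)$ and $s^*=(y,j)$. Put $u=x-y$ and $q_1=Qv_1$. It suffices to bound the right side of \eqref{eq:goal} at $s$ by $v_1(s^*)+\varphi(u)$.

By Jensen's inequality and $\alpha\chi\le1$, any random vector $U$ with
\begin{equation}\label{eq:moment}
\E|U|^2\le\big(1+(\chi+\tfrac12)h\big)|u|^2+4K^2h\eps
\end{equation}
satisfies $\gamma\E\varphi(U)\le\gamma(1+3h/4)\varphi(u)\le(1-h/4)\varphi(u)$. Also $\varphi(u)/8\ge K|u|^\alpha$. For small $\eps$ we have $\varphi(u)/8\ge K\eps^{\alpha/2}\ge2(1+\Lambda)\eps$ as well. So \eqref{eq:moment} implies
\begin{equation}\label{eq:absorb}
hK|u|^\alpha+2(1+\Lambda)\eps h+\gamma\E\varphi(U)\le\varphi(u).
\end{equation}

Let $e$ be an admissible impulse or a pass. Use the same noise and the same regime change at $es$ and $es^*$. The definition of $w$ gives
\begin{equation}\label{eq:move}
Qw(es)\le q_1(es^*)+hK|u|^\alpha+\gamma\E\varphi(X_{es}-X_{es^*}).
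\end{equation}
Keeping $y$ fixed instead gives
\begin{equation}\label{eq:stay}
Qw(s)\le v_1(s^*)+2(1+\Lambda)h+\gamma\E\varphi(X_s-y).
\end{equation}

By \eqref{eq:couple}, \eqref{eq:absorb} and \eqref{eq:move}, we have $Qw(es)\le q_1(es^*)+\varphi(u)$. Hence
\[
\cM_1Qw(s)\le\cM_1q_1(s^*)+\varphi(u)\le v_1(s^*)+\varphi(u).
\]
If $q_1(s^*)\le v_1(s^*)$, then also $Qw(s)\le v_1(s^*)+\varphi(u)$, and we are done.

Otherwise $\cM_2q_1(s^*)\le v_1(s^*)$. For an admissible $b$, let $U$ have the law of $X_{bs}-X_{bs^*}$ with probability $1-\eps$, and that of $X_s-y$ with probability $\eps$. It satisfies \eqref{eq:moment}, by \eqref{eq:couple} and \eqref{eq:onestep}. Average \eqref{eq:move} and \eqref{eq:stay} with these weights and use \eqref{eq:absorb}. The result is
\[
(1-\eps)[Qw(bs)+c_2(s,b)]+\eps Qw(s)\le(1-\eps)[q_1(bs^*)+c_2(s,b)]+\eps v_1(s^*)+\varphi(u).
\]
The infimum of the right side over $b$ is at most $v_1(s^*)+\varphi(u)$.
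\end{proof}

\subsection*{Proof of Theorems \ref{thm:main} and \ref{thm:strategies}}

Take $\eta=h^2$. Suppose Player 2 has a stationary strategy that holds the payoff to $v_1+E$ under all tie rules. By symmetry, Player 1 has one that secures $v_2-E$. The inequality of Theorem \ref{thm:strategies} then holds with $2E+\|v_1-v_2\|$ on its right side. This quantity also bounds $\|\overline V-\underline V\|$. It remains to estimate $E$ and $\|v_1-v_2\|$.

\emph{Case (a).} Let $\omega_0=Ch^{\alpha/2}$ be the bound in Lemma \ref{lem:basic}(ii). For small $h$, Lemma \ref{lem:balanced} shows that $Qv_1$ and $Qv_2$ are $3\omega_0$-balanced. The left side of \eqref{eq:drift} is at most $2L\,\E|X_z-x|^\alpha\le Ch^{\alpha/2}$. So Proposition \ref{prop:priority} gives $\|v_1-v_2\|\le Ch^{\alpha/2}$.

Now put $\omega=7\omega_0$ and $\eps=4\omega/\kappa$, and take $w$ from Lemma \ref{lem:regularise}. The function $v_1$ is $5\omega_0$-balanced, and hence so is $w$. For small $h$ we have $\|w\|\le2$, so $\|Qw-w\|\le\omega_0$ and $Qw$ is $\omega$-balanced. Proposition \ref{prop:hesitant} with $q=Qw$ gives
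\[
E=\varphi(0)+2\omega/\theta+h\le Ch^{\alpha^2/4}.
\]

\emph{Cases (b) and (c).} Suppose that $\omega$ satisfies the hypotheses of Proposition \ref{prop:priority} and that $Qv_1$ is $\omega$-balanced. Put $\eps=4\omega/\kappa$, $w=v_1+\eps\omega/h$ and $q=Qw$. Then $q$ differs from $Qv_1$ by a constant, so they have the same slacks and the same hesitant strategies. Moreover,
\[
w-q=\max\{-\delta_1^*,\min\{\delta_2^*,0\}\}+\eps\omega .
\]
Since $\delta_2^*\ge-\omega$, this implies \eqref{eq:super}. Propositions \ref{prop:priority} and \ref{prop:hesitant} give
\begin{equation}\label{eq:final}
\|v_1-v_2\|\le\frac{10\omega}{\theta},\qquad E=\frac{4\omega^2}{\kappa h}+\frac{2\omega}{\theta}+h .
\end{equation}

In case (b), Lemmas \ref{lem:balanced} and \ref{lem:residual} allow $\omega=Ch$, which proves the result.

In case (c), suppose first that $480(1+\Lambda)^2h<\kappa$. Here $\|v_i-Qv_i\|\le2(1+\Lambda)h$, and the left side of \eqref{eq:drift} is zero. So we can take $\omega=6(1+\Lambda)h$ and $\theta=1/(1+\Lambda)$. Then \eqref{eq:final} gives
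\[
2E+\|v_1-v_2\|\le374(1+\Lambda)^2h/\kappa .
\]
If instead $480(1+\Lambda)^2h\ge\kappa$, the stated bound is at least $2$, and always passing achieves it. \qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

(i) Let $\cJ=\{0,1,2\}$ and $R=(-1,1,1)$, with no uncontrolled motion. Player 1 may raise the state by $1$ or $2$, and Player 2 may lower it by $1$ or $2$, provided it stays in $\cJ$. Each impulse costs $\kappa$. Both players have impulses only at state $1$, and A.1--A.3 hold.

Put $u=(\kappa-h)/(2-h)\in[0,1/4]$ and $e=h(1-u)\in[3h/4,h]$. Then $\kappa=2u+e$. For $v=(-u,u,u)$ we have $Qv=(-u-e,\,u+e,\,u+e)$. Substitution gives $\cK_1Qv=\cK_2Qv=v$, so $v_1=v_2=v$.

Now suppose that ties are executed simultaneously. Put $y=h/(15\kappa)$ and $f=v+(\gamma y,y,\gamma^2y)$. Note that $hy\le e$ and $Qf=Qv+(\gamma^2y,\gamma y,\gamma^3y)$. At state $0$, let Player 1 raise by $1$. At state $1$, let Player 1 raise with probability $\rho=e/(2(e+\kappa))$. We check that, with continuation payoff $Qf$, this secures $f$ in one period.

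At state $0$ the payoff is exactly $f(0)$. At state $2$, Player 2 can pass, lower by $1$ or lower by $2$. The payoffs are
\[
u+e+\gamma^3y,\qquad u+e+\kappa+\gamma y,\qquad u+\gamma^2y,
\]
and each is at least $f(2)$. At state $1$, subtract $u+\gamma^2y$ from all payoffs. The remainders are at least
\[
\begin{array}{c|cc}
&\text{pass}&\text{lower}\\\hline
\text{pass}&e&0\\
\text{raise}&-\kappa&e
\end{array}
\]
So Player 1 secures $\min\{e/2,\rho e\}=\rho e$. We have
\[
\rho e\ge\frac{9h^2}{64\kappa}\ge2hy\ge(1-\gamma^2)y,
\]
so Player 1 secures $u+y=f(1)$ in total. Iterating, Player 1 secures $f$ in the whole game, and $f(1)-v(1)=h/(15\kappa)$.

Against a pure strategy of Player 2, Player 1 can raise exactly when Player 2 lowers. Starting from $1$, the state never changes, the costs cancel and the payoff is $1$.

\medskip
(ii) Let $d=1$ and $\cJ=\{00,10,01,11\}$. Player 1 may change the first digit from $0$ to $1$, and Player 2 may do the same with the second. Each change costs $1/4$ and leaves $x$ fixed. Put
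\[
f(x)=\tfrac12(1-e^{-|x|}),\qquad R(x,j)=f(x)+R_0(j),
\]
where $R_0(10)=1/2$, $R_0(01)=-1/2$ and $R_0=0$ otherwise. There is no drift and no uncontrolled change of regime, and $\xi$ is uniform on $\{-1,1\}$. Let $\Sigma=\varsigma\in\{0,1\}$ in regime $10$, and $\Sigma=0$ elsewhere.

Put $\bar f(x)=\E f(x+\varsigma\sqrt h\,\xi)$. Since $f(x)+x^2/4$ is convex, $\bar f\ge f-h/4$. Under either priority rule, the values in regimes $11$, $10$ and $01$ are $f$, $f+1/4$ and $f-1/4$. Indeed, applying $Q$ to these functions gives
\[
f,\qquad f+\tfrac14+\tfrac h4+\gamma(\bar f-f),\qquad f-\tfrac14-\tfrac h4,
\]
so the remaining player does best to act at once. At the state $(0,00)$ we therefore have
\[
v_1\ge\cM_1Qv_1=h/4+\gamma\bar f(0),\qquad v_2\le\cM_2Qv_2=-h/4 .
\]
The choices $\varsigma=0$ and $\varsigma=1$ give the two bounds.

\medskip
(iii) Let $\cJ=\{0,1,2,\dots\}$, with no uncontrolled motion, and let
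\[
R(k)=\tfrac12(-1)^{k+1}+\tfrac18\sin\log(1+k).
\]
The only impulse at $k$ leads to $k+1$ and costs $1/4$. It belongs to Player 1 if $k$ is even and to Player 2 if $k$ is odd. Assumptions A.2 and A.3 hold vacuously.

Let $g(k)$ be the payoff when both players always act. For even $k$,
\[
g(k)=\frac{2h-1}{4(1+\gamma)}+\frac h8\sum_{t\ge0}\gamma^t\sin\log(2+k+t)\ge-\frac38\ge R(k).
\]
Similarly, $g(k)\le3/8\le R(k)$ for odd $k$. So $g$ solves both Bellman equations. By a Riemann sum,
\[
h\sum_{t\ge0}\gamma^t(2+t)^{\mathrm i}=h^{-\mathrm i}\big(\Gamma(1+\mathrm i)+o(1)\big),\qquad \mathrm i=\sqrt{-1}.
\]
Since $\Gamma(1+\mathrm i)\ne0$, the imaginary part oscillates, and $g(0)$ has no limit as $h\to0$. \qed

\subsection*{Proof of Proposition \ref{prop:needed}}

\emph{Without A.2.} Let $\cJ=\{-1,0,1\}$ and $R(k)=k$, with no uncontrolled motion. Player 1 may raise the state by exactly one, and Player 2 may lower it by exactly one, within $\cJ$. These impulses commute. Start at $0$, give Player 2 priority, and let Player 2 lower the state whenever possible.

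Then $z_0=-1$, state $1$ is never reached, and $z_t=-1$ at least once in any two consecutive periods. So the discounted reward is at most $-h/(1-\gamma^2)\le-1/2$. The payments alternate between the players, so their discounted sum is at most $1/4$. Hence $v_2(0)\le-1/4$. By symmetry, $v_1(0)\ge1/4$.

\emph{Without A.3.} From an initial state, let Player 1 move to an absorbing state with reward $1$, and let Player 2 move to an absorbing state with reward $-1$. There are no other impulses and no uncontrolled motion. At the initial state $v_1\ge3/4$ and $v_2\le-3/4$.

\emph{Without slow motion.} Take $d=0$, with the four regimes and the impulses from the proof of Theorem \ref{thm:sharp}(ii). Give these regimes reward zero. Add two absorbing states with rewards $1$ and $-1$ and no impulses. Let the uncontrolled step lead surely from $10$ to the first and from $01$ to the second, and let it fix the other states. At $00$ we have $v_1\ge\gamma-1/4$ and $v_2\le1/4-\gamma$. \qed

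\subsection*{Proof of Corollary \ref{cor:learning}}

The function $Qv_1$ is $6(1+\Lambda)h$-balanced, and the slacks of $\hat q_1$ differ from its slacks by at most $2\zeta$. So $\hat q_1$ is $\omega$-balanced with $\omega=8(1+\Lambda)h$. With $\theta=1/(1+\Lambda)$ we have $\omega<\theta\kappa/80$ and $\eps=4\omega/\kappa$. Put
\[
c=(2\zeta+\eps\omega)/h,\qquad q=\hat q_1+c,\qquad w=\cK_1\hat q_1+c+\eps\omega .
\]
Condition \eqref{eq:super} follows from \eqref{eq:K} and balance. Since $\|\cK_1\hat q_1-v_1\|\le\zeta$,
\[
Qw\le Qv_1+\zeta+\gamma c+\eps\omega\le\hat q_1+2\zeta+\eps\omega+\gamma c=q .
\]
Proposition \ref{prop:hesitant} with $\eta=0$ bounds the payoff by
\[
w+\frac{2\omega}{\theta}\le v_1+\frac{3\zeta}{h}+\frac{2\eps\omega}{h}+\frac{2\omega}{\theta}
\le v_1+\frac{3\zeta}{h}+\frac{528(1+\Lambda)^2h}{\kappa}.
\]
\qed

\subsection*{Proof of Corollary \ref{cor:budget}}

The budgeted game satisfies A.1 and A.3 with the same constants. It need not satisfy A.2, because a merged impulse leaves more budget than the two impulses it replaces. However, A.2 was used only to obtain \eqref{eq:merge} and its counterpart for Player 2.

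These two inequalities remain true for every $q$ that is nondecreasing in Player 1's remaining budget and nonincreasing in Player 2's. Indeed, for such $q$ the extra budget can only reduce the slack of the merged action. The operators $Q$, $\cK_1$ and $\cK_2$ preserve this monotonicity. So do uniform limits, the addition of constants, and the infimum in Lemma \ref{lem:regularise}. Every function to which Lemma \ref{lem:algebra} is applied in the proof of Theorems \ref{thm:main} and \ref{thm:strategies} is therefore monotone in this sense, and that proof goes through unchanged. \qed

\end{document}
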